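\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\newcommand{\ba}{\mathbf a}

\title{\Large\sc Bounded Order Levels and Model-Free Optimal Policies in Multi-Item Inventory Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper \cite{hsz17} exhibits an ordering policy of finite long-term average cost which places a positive fraction of its orders at ever higher inventory levels. We ask when such orders are of any use. There may be any number of items, each following its own diffusion with Lipschitz coefficients and volatility bounded away from zero; the noises have a nonsingular correlation matrix. The holding/back-order cost is inf-compact and of polynomial order. The joint ordering cost is nondecreasing, grows at most linearly and includes a fixed charge for each item. When the marginal cost of holding each item is bounded away from zero, we show that every policy is dominated, on every horizon, by one that never orders above a fixed level. We also show that a single policy, built from the cost functions alone, then attains the optimal long-term average cost in every such model. For convex, homogeneous, piecewise linear holding costs, with linear back-order costs and ordering costs determined by the set of items ordered, the condition on marginal costs is necessary for both conclusions. When it fails, there is a Brownian model in which every bound on the order levels is strictly suboptimal, and any model-free policy that is optimal for all compactly supported perturbations of its drift has infinite cost in another model whose optimal cost is finite.
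\end{abstract}

\section{Introduction}
This paper pursues a question raised by the example of \cite{hsz17}. That example shows that a finite long-term average cost does not keep orders from escaping to infinity. Its policy is deliberately wasteful, so it leaves open whether a good policy ever needs to order at arbitrarily high levels. We examine this for $N\geq1$ items whose inventory levels satisfy
\begin{equation}\label{dyn}
X_i(t)=\int_0^t b_i(X_i(s))\,ds+\int_0^t\sigma_i(X_i(s))\,dW_i(s)+\sum_{k=1}^\infty I_{\{\tau_k\le t\}}Y_{k,i}.
\end{equation}
Here $W$ is an $N$-dimensional Brownian motion with correlation matrix $\rho$, and $\theta=(b,\sigma,\rho)$ is called the \emph{model}. For $B\in\NN$, let $\Theta_B$ be the set of models in which every $b_i$ and $\sigma_i$ has Lipschitz constant at most $B$, $|b_i(0)|\le B$, $\sigma_i(0)\le B$, $\sigma_i\ge 1/B$, and the eigenvalues of $\rho$ are at least $1/B$. Set $\Theta=\bigcup_B\Theta_B$. No sign condition is placed on the drifts.

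An \emph{admissible policy} $\pi=(\tau,Y)$ may be defined on any filtered probability space satisfying the usual conditions on which $W$ is an $\{\FF_t\}$-Brownian motion. It consists of stopping times $\tau_k\uparrow\infty$ and $\FF_{\tau_k}$-measurable quantities $Y_k\in\RR_+^N$. Simultaneous orders are executed in sequence and orders of size $0$ are discarded. Write $y$ and $z$ for the states before and after an order. Throughout, $|x|$ is the maximum norm, $e_i$ is the $i^{\rm th}$ unit vector and $x^\pm$ is taken coordinatewise.

The holding/back-order cost rate is $c_0$ and an order costs $c_1(y,z)=H(z-y)$. The following is a standing assumption.

\begin{cond}\label{c:basic}
There are constants $p\ge1$, $K<\infty$ and $k_1>0$ such that:
\begin{description}
\item[(a)] $c_0\geq 0$ is continuous and $|x|^p/K-K\le c_0(x)\le K(1+|x|^p)$;
\item[(b)] $H$ is Borel and nondecreasing in each coordinate, $H(0)=0$, $H(q)\le K(1+|q|)$, and $H(q)\ge H(q-q_ie_i)+k_1$ whenever $q_i>0$.
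\end{description}
\end{cond}

This includes the joint replenishment problem with major, minor and proportional ordering costs; see \cite{ata} for a recent computational treatment of joint replenishment. Let $\CC_t(\pi)$ be the expected total cost on $[0,t]$ and let $\OO_t(\pi)$ be the part due to ordering. Define
$$J_0(\pi)=\limsup_{t\to\infty}\tfrac1t\,\CC_t(\pi),\qquad J^*(\theta)=\inf_\pi J_0(\pi).$$
The infimum is over all admissible policies, which may use full knowledge of $\theta$. As in \cite{hsz17}, $t\mu_{0,t}(\Gamma)$ is the expected time that $X$ spends in $\Gamma$ during $[0,t]$, and $t\mu_{1,t}(\Gamma)$ is the expected number of orders during $[0,t]$ with $(y,z)\in\Gamma$. The orders which lift some item above the level $L\geq 0$ form the set
$${\cal R}_L=\{(y,z):z_i>\max(y_i,L)\mbox{ for some }i\}.$$
A policy is \emph{$L$-bounded} if it places no order in ${\cal R}_L$, and $J_L^*(\theta)$ is the infimum of $J_0$ over these policies. The diffusion itself may of course carry the inventory above $L$.

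The first question is whether $J_L^*=J^*$ for some finite $L$. The linear programming treatment of inventory control in Section~5 of \cite{ks} restricts the order levels on the intuitive ground that this should be so. For one item it follows from the optimality of $(s,S)$ policies, proven under various conditions in \cite{hyz}, \cite{hsz18} and \cite{wy}. The comparison theorems of \cite{hyz} and \cite{wy} replace a single-item policy by an $L$-bounded one at a loss which vanishes as $L\to\infty$. With several items the optimal policy is not explicit, and a small addition to a large stock can be attached cheaply to an order for another item.

The second question is suggested by the form of the policy in \cite{hsz17}. It alternates long stretches of routine ordering with rare visits to new levels, which is how a manager who does not know $\theta$ might experiment. The example warns that visits taking a vanishing fraction of the time need not carry a vanishing fraction of the cost. Call a policy \emph{model-free} if its decisions are non-anticipating measurable functions of the observed inventory path, the earlier orders and an independent random variable, the same functions being used in every model. (If its orders accumulate in finite time in some model, its cost there is infinite.) Call it \emph{universal} if $J_0(\pi)=J^*(\theta)$ for every $\theta\in\Theta$. Does a universal policy exist?

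The closest results on this question use prior information. \cite{cs} solve a one-dimensional impulse problem with unknown drift, with average regret $O(t^{-1/3})$, assuming an inward drift and a known bound on the optimal threshold. \cite{ctt} learn a bounded reflection domain for a reversible multidimensional diffusion. \cite{rh} construct self-optimizing policies for certain countable classes of environments.

The purpose of this paper is to show that both questions are governed by one property of the holding cost.

\begin{cond}\label{c:mono}
There is a $\delta>0$ such that $c_0(x+te_i)\ge c_0(x)+\delta t$ for all $i$, all $t\ge0$ and all $x$ with $x_i\ge0$.
\end{cond}

Additive linear costs, including $c_0(x)=2|x|$ of \cite{hsz17}, satisfy this condition. Under it, Section~2 proves that a finite bound on the order levels costs nothing on any horizon, and Section~3 constructs a universal policy. Section~4 considers convex, homogeneous, piecewise linear holding costs, with linear back-order costs and purely fixed ordering costs, and proves that each conclusion is then equivalent to Condition~\ref{c:mono}.

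Several standard facts are used repeatedly. Two uncontrolled solutions of the $i^{\rm th}$ equation with the same noise cannot cross. Hence $X_i$ dominates any such solution started below it, which we call \emph{comparison}. The uncontrolled process has full support in $\RR^N$ at every positive time \citep{sv}. Write $A_if=\frac12\sigma_i^2f''+b_if'$. It\^o's formula is valid when $f'$ is locally Lipschitz, and for nonnegative processes we remove the local martingale term by localization and Fatou's lemma. Orders never increase $(x_i^-)^r$, and orders outside ${\cal R}_L$ do not change $((x_i-L)^+)^r$. Applying It\^o's formula and Gronwall's inequality to these functions (and Jensen's inequality if $r<2$) gives, for $r\geq1$ and $s<t$,
\begin{align}
\EE\big[|X^-(t)|^r\,\big|\,\FF_s\big]&\le Ce^{C(t-s)}(1+|X^-(s)|^r)&&\mbox{for every policy},\label{mom1}\\
\EE|X(t)|^r&\le CL^re^{Ct}&&\mbox{for $L$-bounded policies, $L\ge1$}.\label{mom2}
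\end{align}
Both bounds also hold for $X(t-)$. The letters $C$ and $c$ denote positive constants that may change from line to line and may depend on the model and the costs.

\section{Bounded Order Levels}
We remove the high orders of one item at a time. As in \cite{hyz}, the modified inventory is kept between zero and the original inventory until the two can be reunited. The difficulty is that deleting a tiny order saves only $k_1$, while reuniting the processes may require a much more expensive order. We therefore drive them by mirrored noises, as in the reflection coupling of \cite{lr}, so that a small gap usually closes by itself.

For use in Section~4, the construction includes a \emph{switch} $\eta$. This is an adapted, right-continuous, $\{0,1\}$-valued process with finitely many jumps on bounded intervals. Let $U_t$ be the number of its jumps from $1$ to $0$ by time $t$. For the theorem of this section $\eta\equiv1$.

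\begin{defn}[{\em The Policy} $\pi'$]\label{d:surgery}
Fix an admissible policy $\pi$, an item $i$, a switch $\eta$ and levels $2\le\ell<L$. Write $W_i=W^\parallel+\gamma_i V$, where $W^\parallel$ is a linear combination of the $W_j$, $j\ne i$, and $V$ is a standard Brownian motion independent of these.

The policy $\pi'$ copies all quantities of the items $j\ne i$. For item $i$, it keeps $X_i'=X_i$ except during \emph{episodes}. An episode opens when none is in progress, $\eta=1$ and $\pi$ lifts item $i$ from $y_i$ to $z_i>L$. The policy $\pi'$ lifts it only to $\max(y_i,1)$. During the episode, $X_i'$ is driven by $W^\parallel-\gamma_i V$, item $i$ is deleted from all orders of $\pi$, and $X_i'$ is raised to $1$ whenever it reaches $0$. The episode closes as soon as
\begin{center}
(i) $X_i'$ meets $X_i$,\qquad (ii) $X_i$ reaches $\ell$,\qquad or\qquad (iii) $\eta$ jumps to $0$.
\end{center}
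In cases (ii) and (iii), $\pi'$ orders the amount $X_i-X_i'$. A closing is processed before any order of $\pi$ at the same instant.
\end{defn}

By L\'evy's theorem the noise driving $X'$ is again an $\{\FF_t\}$-Brownian motion with correlation matrix $\rho$. Each episode opens with an order of $\pi$, so episodes do not accumulate and $\pi'$ is admissible. Observe that $X_i'\le X_i$, and that the inequality is strict only when $X_i'\ge0$ and $\eta=1$.

\begin{thm}\label{t:cap}
Assume Conditions~\ref{c:basic} and~\ref{c:mono}. For each $B$ there are constants $L=L(B)$ and $\kappa>0$ with the following property. For every $\theta\in\Theta_B$ and every admissible $\pi$, with ordering measures $\{\mu_{1,t}\}$, there is an $L$-bounded admissible policy $\widehat\pi$ such that
$$\CC_t(\widehat\pi)+\kappa\big(t\mu_{1,t}({\cal R}_L)-N\big)^+\le\CC_t(\pi)\qquad\mbox{for all }t>0.$$
In particular, $J_L^*(\theta)=J^*(\theta)$.
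\end{thm}

\begin{proof}
Apply Proposition~\ref{p:surgery} below, with $\eta\equiv1$, to the items $1,\dots,N$ in turn. Each step removes the orders lifting one item above $L$ and leaves the paths of the other items unchanged. By Condition~\ref{c:mono}, the holding cost saved at that step is at least the integral term in \eqref{surgery}. Now add the $N$ inequalities.
\end{proof}

\begin{prop}\label{p:surgery}
Given $B$ and $\delta>0$, there are $\ell$, $L$ and $\kappa>0$, depending only on $B$, $\delta$ and $H$, for which the following holds in every model of $\Theta_B$ and from every initial state. Let $\nu_t$ be the number of orders of $\pi$ by time $t$ which lift item $i$ above $L$ while $\eta=1$. Then the policy of Definition~\ref{d:surgery} satisfies
\begin{equation}\label{surgery}
\OO_t(\pi')+\kappa(\EE\nu_t-1)^+\le\OO_t(\pi)+\delta\,\EE\int_0^t(X_i-X_i')\,ds+(1+\sup H)\,\EE U_t .
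\end{equation}
When $\eta\equiv1$, the last term is absent and $\pi'$ never lifts item $i$ above $L$.
\end{prop}

\begin{proof}
The final assertion is clear from the construction. Set $\Gamma=X_i-X_i'$ and $G=\EE\int_0^t\Gamma\,ds$, and let $D$ be the expected time spent in episodes during $[0,t]$. We may assume that the right-hand side of \eqref{surgery} is finite. Define the following expected counts on $[0,t]$:
\begin{center}
\begin{tabular}{ll}
$n_1$:& orders from which item $i$ is deleted, including openings with $y_i\ge1$;\\
$n_2$:& openings with $y_i<1$;\\
$n_3$:& orders raising $X_i'$ from $0$ to $1$ within episodes;\\
$n_4$:& closings of type (ii).
\end{tabular}
\end{center}
Then $\EE\nu_t\le n_1+n_2$, and Condition~\ref{c:basic}(b) gives
\begin{equation}\label{count}
\OO_t(\pi')-\OO_t(\pi)\le-k_1n_1+H(e_i)n_3+H(\ell e_i)n_4+(\sup H)\EE U_t .
\end{equation}

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\psi(x)=\chi\big(\log(x/\ell)/\log(L/\ell)\big)$ for $x\ge\ell$ and $\psi(x)=1$ for $x\le\ell$. The coefficients grow at most linearly. Hence, given $\ell$ and $\epsilon>0$, a sufficiently large $L$ makes $|\psi'|\le1$ and $|A_i\psi|\le\epsilon$ throughout $\Theta_B$. We apply It\^o's formula to four nonnegative processes, each set to zero outside the episodes concerned.

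First, $\chi(X_i')$ vanishes at each opening, never jumps upward, and falls by $1$ at each order counted in $n_3$. Its drift is bounded by a constant $C_B$ and vanishes unless $X_i'\le1$, in which case $\Gamma\ge\ell-1$. Second, $\psi(X_i)$ vanishes at each opening, never jumps upward, and falls by $1$ at each closing of type (ii). Therefore
\begin{equation}\label{n34}
n_3\le\frac{C_B\,G}{\ell-1},\qquad n_4\le\epsilon D.
\end{equation}

Third, consider $1-\psi(X_i')+\psi(X_i)$ on the episodes counted in $n_2$. It starts at $0$, never jumps upward, and equals $1$ just before a closing of type (i) or (ii). At most one episode is open at time $t$, so
\begin{equation}\label{n2}
n_2\le2\epsilon D+\EE U_t+1.
\end{equation}

Finally, let $\phi(x)=1-((1-x)^+)^2$ and $\Psi=\phi(\Gamma)-\psi(X_i')+\psi(X_i)$. Since
$$0\le\psi(X_i')-\psi(X_i)\le\min(\Gamma,1)\le\phi(\Gamma),$$
we have $0\le\Psi\le1$. The process $\Psi$ equals $0$ after the openings counted in $n_2$ and is unchanged by the orders counted in $n_3$. Thus it can jump upward only at the orders counted in $n_1$. During an episode the drift of $\Gamma$ is at most $B\Gamma$. Since $\gamma_i^2\geq 1/B$, its quadratic variation grows at a rate of at least $\gamma_i^2(\sigma_i(X_i)+\sigma_i(X_i'))^2\ge4B^{-3}$. Considering $\Gamma<1$ and $\Gamma\ge1$ separately, the drift of $\Psi$ is at most $4B\Gamma-4B^{-3}+2\epsilon$. For $\epsilon\le B^{-3}$ it follows that $2B^{-3}D\le4BG+n_1$, and so
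\begin{equation}\label{D}
D\le2B^4(G+n_1).
\end{equation}

Set $\kappa=\frac14\min(\delta,k_1,1)$. Choose $\ell$ with $C_BH(e_i)\le\kappa(\ell-1)$ for all $i$. Next choose $\epsilon$ with $4B^4\epsilon\le1$ and $2B^4\epsilon H(\ell e_i)\le\kappa$ for all $i$, and then choose $L$. By \eqref{count}--\eqref{D},
\begin{align*}
\OO_t(\pi')-\OO_t(\pi)&\le-k_1n_1+2\kappa(G+n_1)+(\sup H)\EE U_t,\\
(\EE\nu_t-1)^+&\le2(G+n_1)+\EE U_t .
\end{align*}
Adding $\kappa$ times the second inequality to the first gives \eqref{surgery}.
\end{proof}

Theorem~\ref{t:cap} remains true when $L$ is increased, so we take $L(B)$ to be nondecreasing in $B$.

\section{A Model-Free Optimal Policy}
The universal policy runs in stages of two phases. Phase~1 estimates $B$ and tests finitely many $L(B)$-bounded policies. Phase~2 uses the winner for a much longer time. Such sparse forced experimentation goes back to \cite{robbins}, and the test for $B$ follows the idea of \cite{dp}. The essential point is that, by Theorem~\ref{t:cap}, the order levels being tested need not grow.

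To \emph{clear} is to place one order raising every back-ordered item to $0$. A \emph{reset} starts from a state $x\ge0$; as long as the state is not $0$, it waits one unit of time and clears.

\begin{defn}[{\em Tables and Trials}]\label{d:table}
A \emph{table} $\ba$ specifies a horizon $T\in\NN$ and finitely many dyadic times in $[0,T]$. For each of these times it specifies finitely many disjoint boxes with rational corners, and for each box a finite list of rational order vectors. The orders are placed if the state at that time lies in the box. Enumerate the tables as $\ba_1,\ba_2,\dots$

The policy $\pi(\ba,L)$ repeats the following cycle from the state $0$. It follows $\ba$ for time $T$, with each quantity $q_i$ truncated to $\min(q_i,(L-y_i)^+)$, then clears, and then resets. This policy is $L$-bounded and model-free.

A \emph{trial of length $n$} of $\pi(\ba,L)$ runs this policy from $0$ for time $n$, clears, and resets. Its \emph{score} is the cost incurred before this final reset.
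\end{defn}

Let $Q_\theta$ be the law on $C([0,1];\RR^N)$ of the uncontrolled process started at $0$. Choose continuous functions $\varphi_j$ from this space into $[0,1]$ which separate probability measures, and set
$$d(Q,Q')=\sum_{j\geq1}2^{-j}\Big|\int\varphi_j\,dQ-\int\varphi_j\,dQ'\Big|,\qquad{\cal Q}_B=\{Q_\theta:\theta\in\Theta_B\}.$$
Let $h_n\ge n$ bound the sizes of the orders listed in $\ba_1,\dots,\ba_n$, and also the number of orders placed before the final reset in a trial of length $n$ using one of these tables. Define
$$\Delta_n=\exp\big(n(h_n+L(n)^2)\big),\qquad r_n=\lceil n^4\Delta_n^2\rceil,\qquad r_n'=\lceil(n+2)r_{n+1}\Delta_{n+1}\rceil .$$
Neither $d$, the sets ${\cal Q}_B$ nor these numbers depend on the true model.

\begin{defn}[{\em The Policy} $\pi^*$]\label{d:univ}
Stage $n=1,2,\dots$ proceeds as follows.

\emph{Phase 1.} Repeat $r_n$ times: observe the process from $0$ for one unit of time without ordering, clear, and reset. Let $\widehat Q_n$ be the empirical law of the $r_n$ paths. Let $B_n$ be the least $B\le n$ with $d(\widehat Q_n,{\cal Q}_B)\le1/n$, or $1$ if there is none. For each $k\le n$, perform $r_n$ trials of length $n$ of $\pi(\ba_k,L(B_n))$. Select the first of these policies having the least average score.

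\emph{Phase 2.} Perform $r_n'$ trials of length $n$ of the selected policy.
\end{defn}

\begin{thm}\label{t:univ}
Assume Conditions~\ref{c:basic} and~\ref{c:mono}. Then
\begin{description}
\item[(a)] the model-free policy $\pi^*$ satisfies $J_0(\pi^*)=J^*(\theta)$ for every $\theta\in\Theta$; and
\item[(b)] for $\theta\in\Theta_B$ and $L,\kappa$ as in Theorem~\ref{t:cap}, every admissible $\pi$ satisfies
$$J_0(\pi)\ge J^*(\theta)+\kappa\limsup_{t\to\infty}\mu_{1,t}({\cal R}_L).$$
\end{description}
\end{thm}

\begin{proof}
Both parts are trivial when $J^*(\theta)=\infty$. For the remaining models the argument is divided among four propositions. Proposition~\ref{p:finite} identifies these models and Proposition~\ref{p:reset} bounds the cost of a reset. Proposition~\ref{p:dense} shows that tables suffice. It also gives $\liminf_t\CC_t(\widehat\pi)/t\ge J^*(\theta)$ for the policy $\widehat\pi$ of Theorem~\ref{t:cap}, which proves (b). Proposition~\ref{p:learn} proves (a).
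\end{proof}

The first three propositions use only Condition~\ref{c:basic}. Define the scale and speed densities
$$s_i(x)=\exp\Big(-\int_0^x\frac{2b_i}{\sigma_i^2}\Big),\qquad m_i=\frac1{\sigma_i^2s_i}.$$
If $w$ is continuous and $wm_i$ is integrable at $+\infty$, then
\begin{equation}\label{poisson}
f'(x)=2s_i(x)\int_x^\infty w\,m_i\qquad\mbox{implies}\qquad A_if=-w.
\end{equation}

\begin{prop}\label{p:finite}
For $\theta\in\Theta$, $J^*(\theta)<\infty$ if and only if
\begin{equation}\label{speed}
\int_0^\infty x^pm_i(x)\,dx<\infty,\qquad i=1,\dots,N.
\end{equation}
In this case, clearing at every integer time has finite long-term average cost. Moreover, there are nondecreasing $C^2$ functions $f_i$ vanishing on $(-\infty,0]$ such that $F(x)=\sum_if_i(x_i)$ satisfies:
\begin{description}
\item[(a)] $\sum_iA_if_i(x_i)\le C-|x^+|^p$ and $F(x)\le\exp(C(1+|x|^2))$;
\item[(b)] for each $L$, $\EE F(X(t))=o(t)$ uniformly over the $L$-bounded policies.
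\end{description}
\end{prop}

\begin{proof}
Suppose $J_0(\pi)<\infty$ but \eqref{speed} fails for item $i$. Choose $a>0$ with $\mu_{0,t}\{|x_i|\le a\}\ge\frac12$ for all large $t$. For any $M>0$ there is a continuous $w$ of compact support with $\int wm_i=0$ such that $w\le-M$ on $[-a,a]$, $w\le0$ on $(-\infty,a+1]$, and $0\le w\le x^p$ on $[a+1,\infty)$. The function $f'$ of \eqref{poisson} is then nonnegative with compact support. Orders cannot decrease the bounded function $f$, so It\^o's formula shows that $\EE\int_0^tw(X_i)\,ds$ is bounded below in $t$. Hence $\liminf_t\int(x_i^+)^p\,d\mu_{0,t}\ge M/2$. Since $M$ is arbitrary, this contradicts $J_0(\pi)<\infty$.

Now assume \eqref{speed}, and let $L\ge0$ and $\epsilon>0$. Choose a continuous $w$ with $\int wm_i=0$ which vanishes on $(-\infty,L]$, lies in $[-\epsilon,0]$ on $[L,L+1]$, is nonnegative thereafter, and equals $x^p$ for large $x$. This is possible because the tails of \eqref{speed} tend to $0$. Let $f_i^{L,\epsilon}$ be the function in \eqref{poisson} which vanishes on $(-\infty,L]$; it is nondecreasing. Set $f_i=f_i^{0,1}$. Then (a) holds, the second bound because $f_i'\le Cs_i$ and $|b_i|/\sigma_i^2$ grows at most linearly.

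The orders of an $L$-bounded policy do not change $f_i^{L,\epsilon}$, so $\EE f_i^{L,\epsilon}(X_i(t))\le\epsilon t$. The functions $f_i$ and $f_i^{L,\epsilon}$ have the same derivative outside a compact set, so their difference is bounded. This proves (b).

Clearing does not change $F$. Under clearing at integer times, (a) therefore gives $\EE\int_0^t|X^+|^p\,ds\le Ct$, while \eqref{mom1} bounds the remaining costs by $C(t+1)$.
\end{proof}

\begin{prop}\label{p:reset}
Assume \eqref{speed}. A reset from $x\ge0$ ends almost surely and has expected cost at most $C(1+F(x))$.
\end{prop}

\begin{proof}
Let $\xi$ be the state after one round of waiting and clearing, and let $g(x)=\EE_x\int_0^1|X^+|^p\,ds$. By \eqref{mom1}, the round has expected cost at most $C(1+g(x))$. By Proposition~\ref{p:finite}(a), $\EE_xF(\xi)\le F(x)+C-g(x)$.

By linear growth, a coordinate starting at a large level stays above half that level for a fixed time with probability at least $\frac12$. Thus $g(x)\to\infty$ as $|x|\to\infty$, and outside some cube $[0,a]^N$ we have $\EE_xF(\xi)-F(x)\le-\frac12(1+g(x))$. On the cube, comparison with the process started at $(a,\dots,a)$ and the support property give $\PP_x(\xi=0)\ge c$. For large $C'$, the function $\widetilde F=F+C'I_{\{x\ne0\}}$ therefore satisfies
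$$\EE_x\widetilde F(\xi)-\widetilde F(x)\le-\tfrac12(1+g(x))\qquad\mbox{for all }x\geq 0,\ x\ne0.$$
Summing over the rounds proves both assertions.
\end{proof}

\begin{prop}\label{p:dense}
Assume \eqref{speed}. For $L\ge1$ and every $L$-bounded admissible policy $\pi$,
$$\inf_kJ_0(\pi(\ba_k,L))\le\liminf_{t\to\infty}\tfrac1t\,\CC_t(\pi).$$
\end{prop}

\begin{proof}
Let $J$ denote the right-hand side, which we may assume finite, and let $0<\epsilon<\frac12$. The constants below may depend on $J$ but not on $\epsilon$. There are arbitrarily large $t$ with $\CC_t(\pi)\le(J+\epsilon)t$, and hence with $\EE\int_0^t|X|\,ds\le Ct$. Some integer $T\in[(1-\epsilon)t,t]$ then has $\EE\int_{T-1}^T|X|\,ds\le C/\epsilon$. By \eqref{mom1}, $\EE|X^-(T)|\le C/\epsilon$. Let $\Sigma$ be the cost on $[0,T]$ plus $K(1+|X^-(T)|)$, the latter being a bound on the cost of clearing. We have found arbitrarily large $T$ for which $\EE\Sigma\le(J+C\epsilon)T$ under $\pi$.

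For $r\in\NN$, modify $\pi$ as follows. Keep only the first $r$ orders in $[0,T]$. Round their times up to multiples of $2^{-r}$, round their quantities down to multiples of $2^{-r}$ not exceeding $r$, and truncate as in Definition~\ref{d:table}. The ordering cost does not increase. Call the resulting process $X^r$.

With Lipschitz coefficients, the uncontrolled solutions form a flow which is almost surely jointly continuous in the initial time, the terminal time and the initial state \citep[Chapter~II]{kunita}. Each of $X$ and $X^r$ is a finite composition of this flow with jumps. The truncated jump is continuous in the state and the quantity, and truncation does not affect the orders of $\pi$. Consequently, almost surely, $X^r(s)\to X(s)$ for $s=T$ and for every $s<T$ that is not an order time. Uniform integrability follows from \eqref{mom2}. Thus for large $r$ the modification increases $\EE\Sigma$ by at most $1$.

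The modified policy is an adapted control for a finite-horizon Markov decision problem with finitely many actions, namely the possible lists of orders. Backward induction yields a Markov rule with Borel decision sets which does at least as well. At each decision time, approximate these sets by finite unions of rational boxes, in measure with respect to the law of the state under the Markov rule. This gives a table whose process coincides with that of the Markov rule with probability as close to $1$ as desired. By \eqref{mom2}, $\Sigma$ has a bounded second moment over all rules using these actions. Hence some table $\ba$ of horizon $T$ has $\EE\Sigma\le(J+C\epsilon)T+2$.

By Propositions~\ref{p:finite}(b) and~\ref{p:reset}, the ensuing reset has expected cost $o(T)$, uniformly over tables. For large $T$, a cycle of $\pi(\ba,L)$ thus has expected cost at most $(J+C\epsilon)T$. At most $1+s/T$ cycles begin by time $s$, so $J_0(\pi(\ba,L))\le J+C\epsilon$.
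\end{proof}

\begin{prop}\label{p:learn}
Assume Condition~\ref{c:mono} and \eqref{speed}. Then $J_0(\pi^*)\le J^*(\theta)$.
\end{prop}

\begin{proof}
Let $B$ be the least index with $\theta\in\Theta_B$ and set $L=L(B)$. By Theorem~\ref{t:cap} and Proposition~\ref{p:dense},
\begin{equation}\label{inf}
\inf_kJ_0(\pi(\ba_k,L))=J^*(\theta).
\end{equation}

We first bound an arbitrary trial of stage $n$. It is $L(n)$-bounded and clears only at integer times. By \eqref{mom2}, its score has second moment at most $Ch_n^4L(n)^{2p}e^{Cn}$. Each order increases $F$ by at most $F(L(n),\dots,L(n))$. By Propositions~\ref{p:finite}(a) and~\ref{p:reset}, the final reset has expected cost at most $Ch_n\exp(CL(n)^2)$. Thus every stage has finite expected cost. For large $n$, $\Delta_n$ bounds the second moment of each score, the expected cost of each trial, and the expected cost of each observation run of stage $n$.

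Next consider $B_n$. Each $\Theta_{B'}$ is compact under locally uniform convergence, and $\theta\mapsto Q_\theta$ is continuous on it by the usual stability estimate for Lipschitz equations. Hence ${\cal Q}_{B'}$ is compact for $d$. The law $Q_\theta$ determines the drift and the quadratic covariation of the path, so by continuity and full support it determines $\theta$. Therefore $d(Q_\theta,{\cal Q}_{B'})>0$ for $B'<B$. For large $n$, it follows that $d(\widehat Q_n,Q_\theta)\le1/n$ implies $B_n=B$.

Call stage $n$ \emph{accurate} if $d(\widehat Q_n,Q_\theta)\le1/n$ and each of the $n$ average scores is within $1$ of its conditional mean given $B_n$. Every run and trial starts afresh from $0$, and $\EE\,d(\widehat Q_n,Q_\theta)\le r_n^{-1/2}$. By the inequalities of Markov and Chebyshev, a late stage fails to be accurate with probability at most
$$nr_n^{-1/2}+n\Delta_n/r_n\le\frac2{n\Delta_n}.$$
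This event contributes at most $2/n$ to the expected cost of a Phase~2 trial.

Fix $k$. In a late accurate stage, the expected score of the selected policy exceeds that of $\pi(\ba_k,L)$ by at most $2$. The latter is $\CC_n(\pi(\ba_k,L))+O(1)$ by \eqref{mom1}, since that policy clears at boundedly spaced integer times. The selected policy is $L$-bounded, so its final reset has expected cost $o(n)$. By \eqref{inf}, a Phase~2 trial of stage $n$ has expected cost at most $(J^*(\theta)+o(1))n$.

For large $n$, Phase~1 of stage $n+1$ has expected cost at most $(n+2)r_{n+1}\Delta_{n+1}\le r_n'$. This is at most $1$ for each Phase~2 trial of stage $n$. List all Phase~2 trials in order, let $n_1,n_2,\dots$ be their lengths, and set $t_j=n_1+\dots+n_j$. These numbers are deterministic, and the $j^{\rm th}$ trial cannot end before $t_j$. Thus for $t_{j-1}\le t<t_j$,
$$\CC_t(\pi^*)\le C+\sum_{l=1}^j\big[(J^*(\theta)+o(1))n_l+1\big],$$
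where $o(1)\to0$ as $l\to\infty$. Since $n_l\to\infty$ and $t_j/t_{j-1}\to1$, the result follows.
\end{proof}

\section{Piecewise Linear Holding Costs}
It remains to see whether Condition~\ref{c:mono} is needed. We answer this exactly for the following costs, which satisfy Condition~\ref{c:basic} with $p=1$.

\begin{cond}\label{c:pl}
The cost rate is $c_0(x)=\Phi(x^+)+\sum_i\beta_ix_i^-$, where each $\beta_i>0$ and $\Phi$ is a maximum of finitely many linear functions which is positive on $\RR_+^N\setminus\{0\}$. The function $H$ satisfies Condition~\ref{c:basic}(b) and depends only on the set of items ordered.
\end{cond}

\begin{thm}\label{t:iff}
Under Condition~\ref{c:pl}, the following are equivalent:
\begin{description}
\item[(a)] $\Phi$ is strictly increasing in each coordinate on $\RR_+^N$;
\item[(b)] for every $\theta\in\Theta$ there is an $L<\infty$ with $J_L^*(\theta)=J^*(\theta)$;
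\item[(c)] a universal policy exists.
\end{description}
If (a) fails, there is a model $\theta_0$ of independent Brownian motions with drift $-1$ such that $J_L^*(\theta_0)>J^*(\theta_0)$ for all $L$. Moreover, any model-free policy which is optimal for all compactly supported Lipschitz perturbations of the drifts of $\theta_0$ has $J_0=\infty$ in some $\theta\in\Theta$ with $J^*(\theta)<\infty$.
\end{thm}

\begin{proof}
The coordinate slopes of $\Phi$ take finitely many values, so (a) is equivalent to Condition~\ref{c:mono}. Theorems~\ref{t:cap} and~\ref{t:univ} then give (b) and (c). When (a) fails, Corollary~\ref{c:nocap} and Proposition~\ref{p:nouniv} prove the last two assertions, so (b) and (c) fail as well.
\end{proof}

For the rest of the section, assume Condition~\ref{c:pl} and suppose (a) fails. We first locate states at which extra stock of some item adds no holding cost.

\begin{lem}\label{l:geom}
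There are a nonempty set $S$ of items, an item $i\notin S$, a vector $v\ge0$ with support $S$, and constants $\delta,\lambda_0>0$ and $\epsilon\in(0,\frac12)$ with $8\epsilon\le\min_{j\in S}v_j$, such that for all $R>0$:
\begin{description}
\item[(a)] $\Phi$ is nonincreasing in $x_i$ on $\{x\ge0:|x-Rv|\le8\epsilon R\}$;
\item[(b)] for $j\in S$, the slope of $\Phi$ in $x_j$ is at least $\delta$ at every $x\ge0$ with $x_j\ge\epsilon R$ and $\max_{k\notin S}x_k\le\lambda_0R$.
\end{description}
\end{lem}

\begin{proof}
Let $P$ be a minimal set of items such that $\Phi$ is not strictly increasing on the face of $\RR_+^N$ spanned by $\{e_j:j\in P\}$. Take $x$ in this face, $i\in P$ and $t>0$ with $\Phi(x+te_i)\le\Phi(x)$. Set $v=x-x_ie_i$ and $S=P\setminus\{i\}$. By convexity, the right derivative of $\Phi$ at $v$ in the direction $e_i$ is at most $0$. Since $\Phi(e_i)>0$, we have $v\ne0$, and by minimality $v$ has support $S$. Every linear function attaining the maximum at $v$ has a nonpositive $i^{\rm th}$ coefficient, and only these functions matter near $v$. Homogeneity gives (a) for small $\epsilon$.

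By minimality, the slopes of $\Phi$ on the face of $S$ are at least some $2\delta>0$. Let $\Lambda$ be the Lipschitz constant of $\Phi$. By convexity, the slope in $x_j$ at $x$ is at least
$$\frac{\Phi(x)-\Phi(x-x_je_j)}{x_j}\ge2\delta-\frac{2\Lambda\max_{k\notin S}x_k}{x_j}.$$
Thus (b) holds with $\lambda_0=\epsilon\delta/(2\Lambda)$.
\end{proof}

Let $\bar H=\sup H<\infty$, choose $M\in\NN$ with $Mk_1\ge\bar H+2$, and set
$$\lambda=\min\Big(\lambda_0,\frac\epsilon{8M}\Big),\qquad C_*=\sum_{j\in S}(1+v_j)^2,\qquad\alpha=\frac{8C_*}\lambda .$$

\begin{defn}[{\em The Models} $\Theta^\circ$]
In a model of $\Theta^\circ$ the noises are independent. For $j\in S$, $b_j\equiv-1$ and $\sigma_j\equiv1$. For $k\notin S$, $\sigma_k^2\equiv2/\alpha$, while $b_k$ is $1$-Lipschitz, takes values in $[-1,1]$ and equals $-1$ outside a compact set. Let $\theta_0$ be the member whose drifts are all identically $-1$.
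\end{defn}

These models have $J^*<\infty$ by Proposition~\ref{p:finite}. For $k\notin S$, the speed density is a constant multiple of $e^{-\alpha x}$ for large $x$. The next result shows that an optimal policy must produce a much heavier tail than this. Define
$$\bar\mu(z)=\limsup_{t\to\infty}\mu_{0,t}\Big\{x:\max_{k\notin S}x_k\ge z\Big\}.$$

\begin{prop}\label{p:tail}
Let $\theta\in\Theta^\circ$. For every sufficiently large $z$ there is an $\epsilon_z>0$ such that each admissible $\pi$ with $\bar\mu(z)\le e^{-\alpha z/4}$ has $J_0(\pi)\ge J^*(\theta)+\epsilon_z$.
\end{prop}

\begin{proof}
We may assume $J_0(\pi)\le J^*(\theta)+1$. Set $R=(z+1)/\lambda$ and $\gamma=e^{-\alpha z/4}$, so that $\gamma\le Ce^{-2C_*R}$. The constants $C$ and $c$ do not depend on $R$ or $\pi$, although terms $o(t)$ may. Divide time into blocks $[2nR,2(n+1)R)$. Since $\CC_t$ is nondecreasing, $J_0$ may be computed along multiples $t$ of $2R$, and we consider only such $t$.

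\emph{High orders of the items in $S$ are wasteful.} Let $\eta$ start at $1$, jump to $0$ when $\max_{k\notin S}X_k\ge z+1=\lambda R$, and return to $1$ when this maximum falls to $z$. The expected time in $[0,t]$ with $\eta=0$ is at most $\gamma t+o(t)$. The drifts are at least $-1$, so each such period lasts at least $\frac12$ with conditional probability at least $c$. Hence $\EE U_t\le C\gamma t+o(t)$.

For $j\in S$, apply Proposition~\ref{p:surgery} to the translated level $X_j-\epsilon R$, with this switch and the $\delta$ of Lemma~\ref{l:geom}. Item $j$ has constant coefficients, so $L$ and $\kappa$ do not depend on $R$; take $R\ge L/\epsilon$. Let $\nu_t^j$ count the orders lifting item $j$ above $\epsilon R+L$ while $\eta=1$. By Lemma~\ref{l:geom}(b), the holding cost saved covers the integral in \eqref{surgery}. We obtain a policy $\pi^j$ with
\begin{equation}\label{pij}
\CC_t(\pi^j)\le\CC_t(\pi)-\kappa\,\EE\nu_t^j+C\gamma t+o(t).
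\end{equation}
Call a block \emph{spoiled} if $\eta=0$ at some time in it, or if an order in it lifts an item of $S$ above $2\epsilon R$. The expected number $a_t$ of spoiled blocks before $t$ satisfies
\begin{equation}\label{spoiled}
a_t\le\sum_{j\in S}\EE\nu_t^j+C\gamma t+o(t).
\end{equation}

\emph{The items in $S$ come near $Rv$.} Let $u_n=(2n+1)R$ and
$$E_n=\{|X_j(u_n)-Rv_j|\le4\epsilon R\mbox{ for all }j\in S\}.$$
For $j\in S$ and $s'\le s$, we have $X_j(s)\ge X_j(s')-(s-s')+W_j(s)-W_j(s')$. Use this after time $s$ to bound $X_j^+(s)$ and before time $s$ to bound $X_j^-(s)$. At the start $s$ of each block, this gives
$$\EE|X_j(s)|\le R^{-1/2}\,\EE\int_{(s-\sqrt R)^+}^{s+\sqrt R}|X_j|+4\sqrt R .$$
For large $t$, the average of the right-hand side over the blocks before $t$ is at most $C\sqrt R$. So for large $R$, the expected fraction of blocks which start with $|X_j|\le\epsilon R$ for all $j\in S$ is at least $\frac12$.

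The event
$$|W_j(2nR+s)-W_j(2nR)-(1+v_j)s|\le\epsilon R\qquad\mbox{for all }s\le R,\ j\in S,$$
is independent of $\FF_{2nR}$. By the Cameron--Martin formula, its probability is at least $e^{-C_*R}$ for large $R$. Suppose it occurs in an unspoiled block with such a start. Then $X_j(u_n)\ge Rv_j-2\epsilon R$. Arguing from the last order of item $j$ in $(2nR,u_n]$, or from time $2nR$ if there is none, gives $X_j(u_n)\le Rv_j+4\epsilon R$. Thus $E_n$ occurs, and for large $t$,
\begin{equation}\label{visits}
\sum_{u_n<t}\PP(E_n)\ge\frac t{4R}e^{-C_*R}-a_t .
\end{equation}

\emph{A large order of item $i$ is then profitable.} On $E_n$, let $Z^n$ be the uncontrolled solution for item $i$, driven by $W_i$ and started from $\epsilon R$ at time $u_n$. Let $X_i^\circ$ be the maximum of $X_i$ and all the $Z^n$ started so far, and let $X_j^\circ=X_j$ for $j\ne i$. Since solutions do not cross, $X^\circ$ is the inventory process of an admissible policy $\pi^\circ$. This policy places at most one extra order at $u_n$, on $E_n$, at a cost of at most $\bar H$. Each of its other orders involves a subset of the items in the corresponding order of $\pi$, so costs no more.

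Let $\zeta$ be given by \eqref{poisson} for item $i$ with $w\equiv1$. Then
$$\zeta'(x)=\alpha\int_x^\infty\exp\Big(\alpha\int_x^ub_i\Big)du$$
equals $1$ for large $x$ and tends to $1$ exponentially fast as $x\to-\infty$. Hence $\zeta'$ and $\zeta(x)-x$ are bounded. By It\^o's formula, on any interval of length $s$ without orders of item $i$, the increment of $X_i$ equals $-s$ plus the increment of a martingale $\mathcal M$ of bounded volatility, up to an error of at most $C$. The same holds for $Z^n$ with its own martingale.

Call $n$ \emph{typical} if
$$|Z^n(u_n+s)-\epsilon R+s|\le\tfrac18\epsilon R+\tfrac14s\qquad\mbox{for all }s\ge0,$$
and if $\mathcal M$ and the $W_j$, $j\in S$, oscillate by at most $\lambda R/2$ on the window $[u_n,u_n+2\epsilon R]$. The exponential martingale inequality shows that, given $\FF_{u_n}$, $n$ is atypical with probability at most $Ce^{-cR}$, and that $\int_{u_n}^\infty(Z^n)^+ds$ has second moment at most $CR^4$. A typical $Z^n$ never exceeds $2\epsilon R$ and is negative after its window. It is at least $\epsilon R/4>\lambda R$ during the first $\epsilon R/2$ units of time.

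Call $n$ \emph{good} if $E_n$ occurs, $n$ is typical and block $n$ is unspoiled. In a good window, $|X_j-Rv_j|\le8\epsilon R$ for $j\in S$ and $X_k<\lambda R$ for $k\notin S$. By Lemma~\ref{l:geom}(a), replacing $X_i$ by $\max(X_i,Z^n)$ does not increase $c_0$ there, and it saves at least $\beta_iX_i^-$ while $Z^n\ge0$.

Split $(u_n,u_n+\epsilon R/2]$ into $M$ equal intervals, each of length at least $4\lambda R$. If $\pi$ orders item $i$ in one of them, then $\pi^\circ$ omits that item and saves at least $k_1$. If not, then for large $R$ we have $X_i\le-\lambda R$ during the last $\lambda R$ units of the interval, and the saving is at least $\beta_i\lambda^2R^2\ge k_1$. Each good $n$ therefore saves at least $Mk_1\geq \bar H+2$.

Raising item $i$ from any lower level to $Z^n$ increases $c_0$ by at most $C(Z^n)^+$. Hence all other effects on the holding cost are bounded by charging $C\int(Z^n)^+ds$ to each $n$ for which $E_n$ occurs but which is not good. For atypical $n$ the expected charge is at most $CR^2e^{-cR}\,\PP(E_n)$, by the Cauchy--Schwarz inequality. For typical $n$ in a spoiled block the charge is at most $CR^2$. For large $R$, we conclude from \eqref{spoiled} and \eqref{visits} that
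\begin{align}
\CC_t(\pi^\circ)&\le\CC_t(\pi)-\sum_{u_n<t}\PP(E_n)+CR^2a_t\nonumber\\
&\le\CC_t(\pi)-\frac t{4R}e^{-C_*R}+C_1R^2\Big(\sum_{j\in S}\EE\nu_t^j+\gamma t\Big)+o(t).\label{pi0}
\end{align}

Finally, choose at random at time $0$ among $\pi^\circ$ and the $\pi^j$, giving weight $1$ to $\pi^\circ$ and weight $C_1R^2/\kappa$ to each $\pi^j$. The terms $\EE\nu_t^j$ in \eqref{pij} and \eqref{pi0} cancel, and therefore
$$J^*(\theta)\le J_0(\pi)-\frac{e^{-C_*R}/(4R)-CR^2e^{-2C_*R}}{1+|S|C_1R^2/\kappa}.$$
The fraction is positive for large $R$ and does not depend on $\pi$.
\end{proof}

\begin{cor}\label{c:nocap}
$J_L^*(\theta_0)>J^*(\theta_0)$ for every $L$.
\end{cor}

\begin{proof}
Under an $L$-bounded policy, each $X_k$ with $k\notin S$ is dominated by its drifted Brownian motion reflected upward at $L$. The stationary excess of that process over $L$ is exponential with rate $\alpha$. Hence $\bar\mu(z)\le Ne^{-\alpha(z-L)}$ for $z\geq L$, and Proposition~\ref{p:tail} applies to all these policies with one sufficiently large $z$.
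\end{proof}

An optimal policy thus reaches remote levels far sooner than the diffusion alone would. A change of drift at such a level can be too rarely encountered to affect \eqref{speed} and yet be very costly for that policy.

\begin{lem}\label{l:trap}
Let $\pi$ be model-free and optimal in $\theta\in\Theta^\circ$, and let $r>0$ and $n\in\NN$. There are a time $t'\ge n$ and a model $\theta'\in\Theta^\circ$, differing from $\theta$ only in the drift of one item $k\notin S$ on $(r,\infty)$, such that
\begin{description}
\item[(a)] $\int_0^\infty xm_k(x)\,dx$ increases by at most $2^{-n}$; and
\item[(b)] in $\theta'$, the policy $\pi$ has $\EE\int_0^{t'}c_0(X)\,ds>nt'$.
\end{description}
\end{lem}

\begin{proof}
Take $z>r$ large, and in particular so large that all drifts equal $-1$ on $[z,\infty)$. The constants below do not depend on $z$ or $t$. Set $q=e^{-\alpha z/4}/(2N)$. By Proposition~\ref{p:tail}, there are $k\notin S$ and arbitrarily large $t$ with $\mu_{0,t}\{x_k\ge z\}\ge2q$. With probability at least $q$, the time that $X_k$ spends above $z$ during $[0,t]$ is then at least $qt$.

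Define $u$ by $e^{\alpha(u-z)}=\alpha q^2t/2$, so that $u\to\infty$ with $t$, and let $\tau$ be the first time that $X_k\ge u$. The function
$$\psi(x)=\alpha^{-1}\big(e^{\alpha(x-z)^+}-1\big)-(x-z)^+$$
is nondecreasing and satisfies $A_k\psi=I_{(z,\infty)}$ for $x\neq z$. It\^o's formula for $\psi(X_k\wedge u)$ bounds the expected time above $z$ before $\tau$ by $\psi(u)\le q^2t/2$. Markov's inequality gives
\begin{equation}\label{hit}
\PP(\tau\le t)\ge q/2.
\end{equation}
Since $\pi$ is model-free, \eqref{hit} remains true after any change of $b_k$ on $(u,\infty)$.

For $1\le w\le u$, let the new drift rise linearly from $-1$ to $1$ on $[u,u+2]$, remain at $1$ on $[u+2,u+2+w]$, fall linearly to $-1$ over the next two units, and equal $-1$ thereafter. For $x\ge u$, the new speed density is at most $m_k(u)\exp\big(\alpha(w+3-|x-u-w-3|)\big)$. Its first moment over $[u,\infty)$ is therefore at most $C_2ue^{\alpha(w-u)}$. Define $w$ by $C_2ue^{\alpha(w-u)}=2^{-n}$. For large $t$ we indeed have $1\le w\le u$, and (a) holds.

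After time $\tau$, $X_k$ dominates the uncontrolled solution started at $u$. That solution reaches $u+3$ within one unit of time with probability at least $c$. Measure its level by $y=x-u-2$. Let $\chi(y)=e^{-\alpha y}+\alpha e^{-\alpha w}y$ on $[0,w]$, extended as a constant beyond $w$. Then $\chi\geq0$ is $C^1$, $\chi(0)=1$, $\chi(1)\le\frac12$ for large $t$, and $A_k\chi\le\alpha e^{-\alpha w}$ in the new model. By It\^o's formula, with probability at least $\frac14$ the solution started at $u+3$ stays above $u+2$ for the time
$$s_*=\frac{e^{\alpha w}}{4\alpha}=\frac{2^{-n}e^{\alpha z}q^2}{8C_2u}\,t .$$
For fixed $z$ and large $t$, we have $s_*+1\le t$. Since $c_0\ge cu$ during this stay, \eqref{hit} gives
$$\EE\int_0^{2t}c_0(X)\,ds\ge c\,q\,u\,s_*\geq c\,2^{-n}e^{\alpha z/4}\,t .$$
Choose $z$ so that the right-hand side exceeds $2nt$, then choose $t$ large, and set $t'=2t$.
\end{proof}

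\begin{prop}\label{p:nouniv}
Let $\pi$ be model-free and optimal in every model of $\Theta^\circ$. Then there is a $\theta\in\Theta$ with $J^*(\theta)<\infty$ in which $J_0(\pi)=\infty$.
\end{prop}

\begin{proof}
Start with $\theta_0$ and $R_0=1$. Given $\theta_{n-1}$ and $R_{n-1}$, Lemma~\ref{l:trap} with $r=R_{n-1}$ provides $\theta_n\in\Theta^\circ$ and $t_n\ge n$. By monotone convergence, choose $R_n>R_{n-1}+1$ so that, in $\theta_n$, the expected holding/back-order cost incurred on $[0,t_n]$ before $|X|$ reaches $R_n$ exceeds $nt_n$.

The drifts converge to those of a model $\theta\in\Theta$ which agrees with $\theta_n$ on $(-\infty,R_n]$. By Lemma~\ref{l:trap}(a) and Fatou's lemma, $\theta$ satisfies \eqref{speed}, so $J^*(\theta)<\infty$. Since $\pi$ is model-free, its inventory process has the same law in $\theta$ and $\theta_n$ until $|X|$ reaches $R_n$. Thus $\CC_{t_n}(\pi)>nt_n$ in $\theta$ for every $n$.
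\end{proof}

\begin{rem}[Final Comments]
For two items with linear back-order costs and purely fixed ordering costs, take
$$\Phi(x)=\max(x_1,x_2)+a(x_1+x_2),\qquad a>-\tfrac12.$$
Theorem~\ref{t:iff} says that a universal policy exists exactly when $a>0$. The failure for $a\le0$ is not due to any difficulty in stabilizing the system. By Proposition~\ref{p:finite}, clearing once per unit of time is model-free and has finite cost whenever any policy does. The infinite cost comes from the attempt to be exactly optimal, which requires orders at unbounded levels.

The results have several limits. Theorem~\ref{t:cap} bounds the levels of the items being ordered; it makes no claim about the other items or about back-orders, so it does not assert tightness of $\{\mu_{1,t}\}$. The policy $\pi^*$ establishes existence under the expected cost criterion. Its stages are far too long for practical use, and no rate of convergence is claimed. The necessity of Condition~\ref{c:mono} is proven only for the costs of Condition~\ref{c:pl}.
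\end{rem}

\begin{thebibliography}{99}

\bibitem[Ata et~al.(2025)]{ata}
B.~Ata, W.~van Eekelen and Y.~Zhong (2025). A computational method for solving the stochastic joint replenishment problem in high dimensions. arXiv:2511.11830.

\bibitem[Christensen et~al.(2023)]{ctt}
S.~Christensen, A.~Holk Thomsen and L.~Trottner (2023). Data-driven rules for multidimensional reflection problems. arXiv:2311.06639.

\bibitem[Christensen and Strauch(2023)]{cs}
S.~Christensen and C.~Strauch (2023). Nonparametric learning for impulse control problems: exploration vs.\ exploitation. \emph{Ann. Appl. Probab.} \textbf{33}. arXiv:1909.09528.

\bibitem[Dembo and Peres(1994)]{dp}
A.~Dembo and Y.~Peres (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} \textbf{22}, 106--117.

\bibitem[He et~al.(2017)]{hyz}
S.~He, D.~Yao and H.~Zhang (2017). Optimal ordering policy for inventory systems with quantity-dependent setup costs. \emph{Math. Oper. Res.} \textbf{42}. arXiv:1501.00783.

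\bibitem[Helmes et~al.(2017)]{hsz17}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2017). A counterintuitive example in inventory management. arXiv:1702.01046.

\bibitem[Helmes et~al.(2018)]{hsz18}
K.~L. Helmes, R.~H. Stockbridge and C.~Zhu (2018). A weak convergence approach to inventory control using a long-term average criterion. \emph{Adv. Appl. Probab.} \textbf{50}. arXiv:1702.01041.

\bibitem[Kunita(1984)]{kunita}
H.~Kunita (1984). Stochastic differential equations and stochastic flows of diffeomorphisms. \emph{Lecture Notes in Math.} \textbf{1097}, Springer, 143--303.

\bibitem[Kurtz and Stockbridge(2017)]{ks}
T.~G. Kurtz and R.~H. Stockbridge (2017). Linear programming formulations of singular stochastic control problems: time-homogeneous problems. arXiv:1707.09209.

\bibitem[Lindvall and Rogers(1986)]{lr}
T.~Lindvall and L.~C.~G. Rogers (1986). Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} \textbf{14}, 860--872.

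\bibitem[Robbins(1952)]{robbins}
H.~Robbins (1952). Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.} \textbf{58}, 527--535.

\bibitem[Ryabko and Hutter(2008)]{rh}
D.~Ryabko and M.~Hutter (2008). On the possibility of learning in reactive environments with arbitrary dependence. arXiv:0810.5636.

\bibitem[Stroock and Varadhan(1972)]{sv}
D.~W. Stroock and S.~R.~S. Varadhan (1972). On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} \textbf{3}, 333--359.

\bibitem[Wei and Yao(2020)]{wy}
B.~Wei and D.~Yao (2020). Ergodic inventory control with diffusion demand and general ordering costs. arXiv:2012.02912.

\end{thebibliography}
\end{document}
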